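# Exact detection boundaries for derivatives in generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the best asymptotic power for testing that the $\nu$th derivative of one component of a generalized additive model vanishes. Alternatives are separated from the null in a weighted $L_2$ norm and satisfy $\|f^{(s)}\|_q\le L$, where $s>\nu$ and $2\le q\le\infty$; Hölder balls are included. We assume a known link, fixed dimension, a continuous positive weight, bounded conditional fourth moments, and components of Hölder smoothness above $1/2$. The design density and the variance function are unknown, continuous and positive. Our test has a standard normal null limit. For normal, Bernoulli and Poisson responses, no test has better worst-case asymptotic power, even if it knows the design and the other components. The power involves one universal constant. It is explicit for $q=2$. For $q>2$ it is given by an extremal problem, is strictly larger, and lies between explicit bounds.

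*MSC:* primary 62G10; secondary 62G20, 62C20

*Keywords:* Component analysis; Exact separation constant; Generalized additive models; Hölder class; Minimax testing

## 1. Introduction

Additivity allows a multivariate regression function to be estimated at a univariate rate, and this remains true after a known monotone transformation $G$ (Stone, 1986). In the generalized additive model
$$
G\{E(Y\mid X=x)\}=\eta(x)=c+\sum_{j=1}^d f_j(x_j),\qquad \int_0^1 f_j=0, \tag{1}
$$
many questions about a covariate concern a derivative of its component. The variable $X_1$ can be dropped if $f_1'=0$, and it enters linearly if $f_1''=0$.

Yang, Sperlich and Härdle (2003, Theorem 2) tested $\int (f_1^{(\nu)})^2w=0$, for a weight $w$, by marginal integration of a local polynomial fit of degree $p$. They assumed that the components and the design density have Lipschitz derivatives of order $p+1$. Their theorem gives prescribed asymptotic error probabilities once the integral exceeds an explicit multiple of $n^{-(p+1-\nu)/(p+3\nu+2)}$. We determine how small this threshold can be made. For their smoothness class its order is $n^{-4(p+2-\nu)/(4p+9)}$, and our main result identifies the constant in front.

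For the identity link, optimal testing rates were studied by Härdle et al. (2001) and Fan and Jiang (2005). Mammen and Sperlich (2022) developed backfitting tests for models with a link. For estimation, there are oracle procedures (Horowitz and Mammen, 2004; Yu et al., 2008) and, with the identity link, exact minimax constants (Horowitz et al., 2006).

Exact constants for testing are known in simpler models. Ermakov (1990) treated ellipsoids in white noise, and Ingster and Suslina (2003) treated $\ell_q$ ellipsoids and Besov bodies. Ingster and Sapatinas (2009) considered regression with a known design. Closest to our problem, Comminges and Dalalyan (2013) allowed quadratic functionals such as integrated squared derivatives, under a uniform design. In these works both the smoothness class and the distance are described by the sizes of coefficients in one basis. A Hölder ball with a given radius has no such description. Lepski and Tsybakov (2000) found exact constants for Hölder balls under supremum-norm and pointwise separation. To our knowledge, their exact asymptotics under $L_2$ separation have not been obtained before, even for $d=1$ with normal errors and uniform design. Our theorem includes that case.

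The test uses the kernel of smallest norm in the convex hull of the products $f(x)f(y)$, as $f$ ranges over the alternatives. Convex reductions of this kind appear in Ingster and Suslina (2003) and in the quadratic lifting of Juditsky and Nemirovski (2016). We also use rescaling as in Donoho and Low (1992), and localization as in Golubev and Nussbaum (1990). The new step is to show that this kernel is asymptotically the covariance of a prior made of many independent local pieces. This yields the normal limit and the matching lower bound without a basis.

Section 2 gives the assumptions and the estimators. Section 3 contains the test and the main theorem. Extensions and limitations are discussed in Section 4, and Section 5 lists numerical values. The proofs are in the appendix.

## 2. Estimation of the component and its information

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. from a law $P_n$ satisfying (1), with $X_i\in[0,1]^d$ and $d\ge1$ fixed. Write $x=(x_1,\bar x)$. Let $\varphi$ be the density of $X$, and put $F=G^{-1}$, $\sigma^2(x)=\operatorname{Var}(Y\mid X=x)$ and $\varepsilon_i=Y_i-F(\eta(X_i))$. We assume:

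(A1) $F$ is twice continuously differentiable on $\mathbb R$, and $F'>0$.

(A2) The functions $\varphi$ and $\sigma^2$ take values in $[1/B,B]$ and are equicontinuous as $n$ varies. Also $E(\varepsilon_i^4\mid X_i)\le B$.

(A3) For some $\beta\in(1/2,1)$, $|c|$ and the $C^\beta$ norms of $f_1,\dots,f_d$ are at most $B$.

(A4) The weight $w$ is continuous and positive on $[0,1]$.

Both $F$ and $w$ are fixed and known. We call $(P_n)$ *regular* if A2 and A3 hold with $B,\beta$ independent of $n$. A limit that holds for all regular sequences is uniform over every class with given $B$, $\beta$ and modulus of continuity. Our procedure uses none of these three quantities.

The information about $f_1$ at $x_1$ is
$$
I_{P_n}(x_1)=\int \frac{F'(\eta(x))^2}{\sigma^2(x)}\,\varphi(x)\,d\bar x .
$$

Set aside a pilot sample of size $n_0=\lceil n/\log n\rceil$. From the remaining data form $N=\lceil\log n\rceil$ groups of size $n_1=\lfloor (n-n_0)/N\rfloor$. Let $\mathcal V_J$ be the space of additive functions whose components are constant on $J$ equal intervals. Take
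$$
J=\lceil \sqrt n/\log^2n\rceil,\qquad M=\lceil n/\log^3n\rceil .
$$
The pilot estimator $\tilde\eta\in\mathcal V_J$ solves
$$
\sum_{i\le n_0}\{Y_i-F(\tilde\eta(X_i))\}g(X_i)=0\quad\text{for all }g\in\mathcal V_J. \tag{2}
$$
On a grid of $N^d$ equal cubes, let $\hat\varphi$ be the pilot histogram and let $\hat\sigma^2$ be the cube averages of the squared pilot residuals. Put
$$
\hat\tau=F'(\tilde\eta)^2/\hat\sigma^2,\qquad \hat I(x_1)=\int\hat\tau\hat\varphi\,d\bar x,\qquad
R_i=\tilde\eta(X_i)+\frac{Y_i-F(\tilde\eta(X_i))}{F'(\tilde\eta(X_i))}.
$$
In group $l$, regress $R_i$ on $\mathcal V_M$ by least squares with weights $\hat\tau(X_i)$. Let $\hat f_l$ be the first component of the fit, centered as in (1). This is an undersmoothed one-step correction, in the spirit of Horowitz and Mammen (2004).

Let $\mathcal F$ be generated by the pilot sample and all covariates. Let $\Pi$ be the orthogonal projection in $L_2(\hat I)$ onto the step functions on $M$ equal intervals with Lebesgue integral zero.

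**Lemma 1.** *Assume A1 and let $(P_n)$ be regular. The estimators are well defined with probability tending to one, and $\|\hat I-I_{P_n}\|_\infty=o_p(1)$. Moreover,*
$$
\hat f_l=f_1+b_l+\xi_l,\qquad N^{-1}\sum_l\|b_l\|_2^2=o_p(1/n).
$$
*Here $b_l$ is $\mathcal F$-measurable, and $\xi_l$ is linear in the errors of group $l$ with $\mathcal F$-measurable coefficients. Uniformly in $l$, the conditional covariance operator $V_l$ of $\xi_l$ on $L_2(\hat I)$ lies between the two operators*
$$
\{1\pm o_p(1)\}\,n_1^{-1}(\Pi+D),
$$
*where $D\succeq0$ and $\operatorname{tr}D=O_p(1)$.*

## 3. Hypothesis testing on derivatives

Fix integers $0\le\nu<s$, an exponent $2\le q\le\infty$, and $L,a>0$. Define
$$
\gamma=\frac{4s+1}{2(s-\nu)}>2,\qquad \frac1r=\gamma-1-\frac{2\gamma-4}{q},\qquad \rho_n=a\,n^{-1/\gamma}.
$$
We test
$$
\mathrm H_0:\ f_1^{(\nu)}=0\qquad\text{against}\qquad
\mathrm H_n:\ \int (f_1^{(\nu)})^2w\ge\rho_n^2,\quad \|f_1^{(s)}\|_q\le L .
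$$
Derivatives are understood in the weak sense. The class of Yang et al. (2003) corresponds to $q=\infty$ and $s=p+2$.

A *block* is a random function $\zeta$ on $\mathbb R$, not identically zero, with finitely many possible values. Each value belongs to the Sobolev space $W_q^s(\mathbb R)$ and vanishes outside $[0,1]$. Set
$$
k(\zeta)=\iint\{E\zeta(x)\zeta(y)\}^2dx\,dy,\qquad v(\zeta)=E\|\zeta^{(\nu)}\|_2^2,\qquad \ell(\zeta)=(E\|\zeta^{(s)}\|_q^q)^{1/q}.
$$
For $q=\infty$, $\ell(\zeta)$ is the largest value of $\|\zeta^{(s)}\|_\infty$. The universal constant is
$$
\kappa_q=\kappa_q(s,\nu)=\inf_\zeta\frac{k(\zeta)\,\ell(\zeta)^{2\gamma-4}}{v(\zeta)^\gamma}. \tag{3}
$$
For a continuous positive function $I$, put
$$
u(I)=\left\{\frac{\kappa_q\,a^{2\gamma}}{2L^{2\gamma-4}\,\|w^\gamma I^{-2}\|_r}\right\}^{1/2}, \tag{4}
$$
where $\|g\|_r=(\int|g|^r)^{1/r}$ also for $r<1$.

To define the test, let $Qf$ be the residual of $f$ after Lebesgue projection onto polynomials of degree less than $\max(\nu,1)$. Let
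$$
\mathcal A_n=\Big\{f:\ f=Qf,\ \ \|f^{(s)}\|_q\le L,\ \ \int(f^{(\nu)})^2w=\rho_n^2\Big\}.
$$
Write $(f\otimes g)(x,y)=f(x)g(y)$. Let $\mathcal C_n$ be the closed convex hull of $\{f\otimes f:f\in\mathcal A_n\}$ in $L_2([0,1]^2)$. For kernels we use the inner product
$$
\langle K,K'\rangle_I=\iint K(x,y)K'(x,y)I(x)I(y)\,dx\,dy .
$$
Let $\hat K$ be the element of $\mathcal C_n$ with the smallest norm $\|\cdot\|_{\hat I}$. The statistic is
$$
Z_n=\frac{n}{\sqrt2\,\|\hat K\|_{\hat I}\,N(N-1)}\sum_{l\ne l'}\langle\hat K,\,Q\hat f_l\otimes Q\hat f_{l'}\rangle_{\hat I}, \tag{5}
$$
with $Z_n=0$ if an ingredient is undefined. We reject when $Z_n>z_{1-\alpha}$, where $0<\alpha<1$, $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, and $\Phi$ is the standard normal distribution function.

**Theorem 1.** *Assume A1 and A4.*

(i) *For every regular sequence satisfying $\mathrm H_0$, $Z_n\to N(0,1)$ in distribution.*

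(ii) *For every regular sequence satisfying $\mathrm H_n$,*
$$
P_n(Z_n\le z_{1-\alpha})\le\Phi\{z_{1-\alpha}-u(I_{P_n})\}+o(1).
$$

(iii) *Let $P_0$ be a fixed law satisfying A2, A3 and $\mathrm H_0$, under which $Y$ given $X$ is normal, Bernoulli or Poisson. Take any tests whose rejection probability under $P_0$ is at most $\alpha+o(1)$. Then there is a regular sequence $(P_n)$ satisfying $\mathrm H_n$ for large $n$ along which their type II error is at least*
$$
\Phi\{z_{1-\alpha}-u(I_{P_0})\}-o(1).
$$
*The laws $P_n$ have the same response family, design density and $f_2,\dots,f_d$ as $P_0$, and the same $\sigma^2$ in the normal case. Also $I_{P_n}\to I_{P_0}$ uniformly.*

Suppose $\alpha_I+\alpha_{II}<1$, and consider regular sequences whose information tends uniformly to $I$. By Theorem 1, these two error probabilities can be guaranteed asymptotically if and only if $u(I)\ge z_{1-\alpha_I}+z_{1-\alpha_{II}}$. The exact detection boundary is therefore
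$$
\rho_n^*=C_q\left\{\frac{(z_{1-\alpha_I}+z_{1-\alpha_{II}})^2\,L^{2\gamma-4}\,\|w^\gamma I^{-2}\|_r}{n^2}\right\}^{1/(2\gamma)},\qquad C_q=(2/\kappa_q)^{1/(2\gamma)}. \tag{6}
$$

**Theorem 2.** *For integers $0\le\nu<s$, put $\theta=(4\nu+1)/(4s+1)$. Then*
$$
\kappa_2=2\pi(2s+2\nu+1)\,\theta^{\gamma-1}.
$$
*For $2<q\le\infty$,*
$$
\kappa_2<\kappa_q\le c_q^{\,2\gamma-4}\kappa_2,\qquad c_q=\|\sqrt2\cos(2\pi\,\cdot)\|_{L_q[0,1]}\le\sqrt2 .
$$

For $q=2$, $\nu=0$ and $w=I=1$, formula (4) recovers the constant of Ermakov (1990). The strict inequality shows that the answer for a Hölder ball cannot be obtained by enclosing it in the Sobolev ball of the same radius. The two classes also depend differently on the design, since $r=1$ for $q=2$ and $r=1/(\gamma-1)<1$ for $q=\infty$. A small region of poor information matters less for a Hölder ball, because an alternative cannot concentrate its roughness there.

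## 4. Discussion of extensions

Hölder balls of fractional order can be treated in the same way. Let $s>\max(\nu,1)$ be noninteger, let $s_0=\lfloor s\rfloor$, and put
$$
[f]_s=\sup_{x\ne y}\frac{|f^{(s_0)}(x)-f^{(s_0)}(y)|}{|x-y|^{s-s_0}}.
$$
Blocks now take values in $C^{s_0}(\mathbb R)$. Define $\ell(\zeta)$ as the least $\ell$ for which every value of $\zeta$ satisfies
$$
[\zeta]_s\le\ell,\qquad |\zeta^{(s_0)}(x)|\le\tfrac12\ell\min(x,1-x)^{s-s_0}\quad(0\le x\le1). \tag{7}
$$

**Theorem 3.** *With this definition the infimum (3) is positive. Theorem 1 holds with $[f]_s$ in place of $\|f^{(s)}\|_q$ and with $r=1/(\gamma-1)$.*

Several questions remain. We have no closed form for $\kappa_q$ when $q>2$, and we give no rate for the $o(1)$ terms. The kernel $\hat K$ is defined by a convex problem whose computational cost we do not study. It depends on $s$, $q$ and $a/L$. The asymptotic level is correct for any fixed choice of these, but optimality refers to the chosen class; see Ji and Nussbaum (2017) on adaptation in white noise. For $q<2$ even the rate changes (Lepski and Spokoiny, 1999), and our results do not apply.

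## 5. Some numerical values

Table 1 compares the two thresholds for $\int(f_1^{(\nu)})^2w$ when $s=p+2$. The constants come from Theorem 2, which gives $2^{-\theta/2}C_2\le C_\infty<C_2$.

Table 1. Orders of the thresholds and constants in (6)

| $\nu$ | $p$ | Yang et al. (2003) | $(\rho_n^*)^2$ | $C_2$ | Interval containing $C_\infty$ |
|---|---|---|---|---|---|
| 0 | 1 | $n^{-2/3}$ | $n^{-12/13}$ | 0.978 | (0.951, 0.978) |
| 1 | 2 | $n^{-2/7}$ | $n^{-12/17}$ | 0.795 | (0.718, 0.796) |
| 2 | 3 | $n^{-2/11}$ | $n^{-4/7}$ | 0.781 | (0.672, 0.781) |

## Appendix

Constants $C$ do not depend on $n$. We identify kernels with integral operators, and write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. Put $h=n^{-2/(4s+1)}$, so that
$$
\rho_n=ah^{s-\nu},\qquad 1/n=h^{2s+1/2}.
$$
We use two published results.

(F1) Take $m$ i.i.d. positive semidefinite matrices of order $k$, with mean the identity and norm at most $R$. For $0<t<1$, their average differs from the identity by more than $t$ in operator norm with probability at most $2k\exp\{-mt^2/(3R)\}$ (Tropp, 2012, Theorem 1.1).

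(F2) Consider quadratic forms in independent centered variables with unit variances and uniformly bounded fourth moments. Suppose their symmetric matrices have zero diagonal and operator norm tending to zero, and their variances tend to one. Then the forms converge in law to $N(0,1)$ (de Jong, 1987, Theorem 5.2).

**Proof of Lemma 1.** *The pilot.* The space $\mathcal V_J$ has a Lebesgue-orthonormal basis $\Psi$ with $|\Psi(x)|^2\le dJ$. By F1, with probability tending to one, the pilot empirical norm $\|\cdot\|_0$ is equivalent to $\|\cdot\|_2$ on $\mathcal V_J$, with fixed constants.

Temporarily modify $F$ outside $[-(d+1)B-1,(d+1)B+1]$ so that $F'$ is bounded away from zero and infinity. Then (2) is the stationarity equation of a strongly convex function and has a solution. Let $\eta_J$ be the Lebesgue projection of $\eta$ onto $\mathcal V_J$. Put $g=\tilde\eta-\eta_J$ and $\delta^2=J/n_0$. Since $\beta>1/2$, we have $\|\eta-\eta_J\|_\infty\le CJ^{-\beta}=o(\delta)$. Equation (2) gives
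$$
\|g\|_0^2\le C\Big|n_0^{-1}\sum_{i\le n_0}\varepsilon_i\Psi(X_i)\Big|\,\|g\|_2+CJ^{-\beta}\|g\|_0 .
$$
Hence $\|g\|_2=O_p(\delta)$ and $\|g\|_\infty=O_p(\sqrt J\delta)=o_p(1)$. With probability tending to one, $\tilde\eta$ therefore solves the unmodified equation. That solution is unique because $F$ is strictly increasing.

Write $g=g_0+\sum_jg_j(x_j)$ with centered components. Since $n_0/J^2\asymp\log^3n$, Chernoff's bound shows that, with probability tending to one, all cells of all bivariate $J\times J$ grids contain a number of pilot points of order $n_0/J^2$. Apply (2) to the indicator of a bin $\Delta$ in coordinate $j$. On that bin,
$$
|g_j|\le C\Big(|\bar\varepsilon_\Delta|+J^{-\beta}+|g_0|+\sum_{j'\ne j}\|g_{j'}\|_1\Big),
$$
where $\bar\varepsilon_\Delta$ is the average error in the bin. Its conditional fourth moment is at most $C\delta^4$. Consequently
$$
\|\tilde\eta-\eta\|_4^2=O_p(\delta^2)=o_p(n^{-1/2}). \tag{A.1}
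$$
Chebyshev's inequality, a union bound over the $N^d$ cubes, A2 and $\|\tilde\eta-\eta\|_\infty=o_p(1)$ give uniform consistency of $\hat\varphi$ and $\hat\sigma^2$. The claim about $\hat I$ follows.

*The group estimators.* By Taylor's formula,
$$
R_i=\eta(X_i)+e(X_i)+\varepsilon_i/F'(\tilde\eta(X_i)),\qquad |e|\le C(\tilde\eta-\eta)^2 .
$$
The last summand has conditional variance $\{1+o_p(1)\}/\hat\tau(X_i)$, uniformly in $i$. Apply F1 given the pilot, using $n_1/M\asymp\log^2n$. Uniformly over all groups and all $g\in\mathcal V_M$, the weighted empirical squared norm of $g$ is $\{1+o_p(1)\}\int g^2\hat\tau\hat\varphi$.

Least squares is a contraction in the weighted empirical norm. Comparing the conditional mean of the fit with $\eta_M$, and using Markov's inequality and (A.1), we obtain
$$
N^{-1}\sum_l\|b_l\|_2^2=O_p(M^{-2\beta}+\|e\|_2^2)=o_p(1/n).
$$

Write $\mathcal V_M=\mathcal S\oplus\mathcal N$, where $\mathcal S$ is the range of $\Pi$ and $\mathcal N$ consists of the functions not depending on $x_1$. The space $L_2(\hat I)$ embeds isometrically in $L_2(\hat\tau\hat\varphi)$. Define $D_0\succeq0$ on $\mathcal S$ by letting $\langle g,D_0g\rangle$ be the squared norm of the projection of $g$ onto $\mathcal N$ in the latter space. By block inversion of the Gram matrix, $V_l$ lies between $\{1\pm o_p(1)\}n_1^{-1}(1-D_0)^{-1}\Pi$.

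The spaces $\mathcal S$ and $\mathcal N$ are Lebesgue-orthogonal, and $\hat\tau\hat\varphi$ is bounded above and below with probability tending to one. On this event $1-D_0\succeq C^{-1}$. We bound the trace by a Hilbert–Schmidt argument, as in Wahl (2014). For an orthonormal basis $(g_i)$ of $\mathcal S$, enlarge $\mathcal N$ to all functions of $\bar x$ and apply Bessel's inequality:
$$
\operatorname{tr}D_0\le\int\frac{\sum_i(\int g_i\hat\tau\hat\varphi\,dx_1)^2}{\int\hat\tau\hat\varphi\,dx_1}\,d\bar x\le C .
$$
Take $D=D_0(1-D_0)^{-1}\Pi$. □

For a block on an interval of length $T$, define $k$, $v$ and, when $q<\infty$, $\ell^q$ by dividing the corresponding integrals by $T$. Dilation from $[0,1]$ multiplies $k,v,\ell$ by $T,T^{-2\nu},T^{-s}$, respectively. This leaves the ratio in (3) unchanged. Thus, on every interval,
$$
k\ge\kappa_q\,v^\gamma\ell^{4-2\gamma}. \tag{A.2}
$$
Mollification does not increase $\ell$ and changes $k,v$ arbitrarily little. So the infimum (3) may be restricted to blocks with values in $C_c^\infty(0,1)$. We also use $\kappa_q>0$, which follows from the independent proof of Theorem 2 below.

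**Lemma A.1.** *For continuous positive $I$,*
$$
\liminf_n\ n\inf_{K\in\mathcal C_n}\|K\|_I\ge\sqrt2\,u(I).
$$

**Proof.** It suffices to consider $K=Ef\otimes f$, where $f$ takes finitely many values in $\mathcal A_n$ and $\|K\|_{\rm HS}\le C/n$.

Partition $[0,1]$ into cells of equal length $b$. Let $f_b$ be the projection of $f$ onto piecewise polynomials of degree less than $s$. Polynomial approximation and equivalence of norms on each cell give, for $i<s$,
$$
\|f^{(i)}\|_q\le C\big(Lb^{s-i}+b^{-i-1/2}\|f\|_2\big).
$$
By A4 and Poincaré's inequality, $\|f\|_2\le C\rho_n$ on $\mathcal A_n$. Hence
$$
\sup_{f\in\mathcal A_n}\|f^{(i)}\|_q\to0\qquad(i<s). \tag{A.3}
$$

Let $U$ be a union of cells. Then $E\int_Uf_b^2$ is the trace of the compression of $K$ to a space of dimension at most $C|U|/b$. It is therefore at most $C(|U|/b)^{1/2}\|K\|_{\rm HS}$. Since $q\ge2$, we have $\|f^{(s)}\|_2\le L$, and the same polynomial inequalities give
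$$
E\int_U(f^{(i)})^2\le Cb^{-2i}(|U|/b)^{1/2}\|K\|_{\rm HS}+CL^2b^{2(s-i)} . \tag{A.4}
$$
Taking $U=[0,1]$ and $b\asymp h$ shows that $E\|f^{(i)}\|_2^2=o(\rho_n^2)$ for $i<\nu$.

Now fix $m$ equal intervals $\Delta_j$ partitioning $[0,1]$, and fix $\epsilon>0$. Choose $\chi_j\in C_c^\infty(\Delta_j)$ with $0\le\chi_j\le1$, equal to one except on end pieces whose total length over all $j$ is at most $\epsilon$. Cover the end pieces by cells of length $b\asymp\epsilon^{1/(4s+1)}h$. By (A.4), for large $n$ they contribute at most $C\epsilon^{1/\gamma}\rho_n^2$ to $E\int(f^{(\nu)})^2w$.

Let $v(x)$ and $\ell(x)$ be the step functions given on $\Delta_j$ by the corresponding quantities for the block $\chi_jf$. Let $\overline w$ and $\underline I$ be the maxima of $w$ and the minima of $I$ on these intervals. Leibniz's rule, (A.3) and the preceding bounds yield
$$
\|\ell\|_q\le L+o(1),\qquad \int\overline w\,v\ge\{1-C\epsilon^{1/\gamma}-o(1)\}\rho_n^2 .
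$$
Keeping only the squares $\Delta_j\times\Delta_j$ and using (A.2), we get
$$
\|K\|_I^2\ge\kappa_q\int\underline I^2v^\gamma\ell^{4-2\gamma}.
$$
Where $\ell=0$, also $v=0$, and the integrand is read as zero.

The reciprocals of $\gamma$, $\gamma q/(2\gamma-4)$ and $\gamma r$ sum to one. Hölder's inequality therefore gives
$$
\Big(\int\overline w\,v\Big)^\gamma\le\Big(\int\underline I^2v^\gamma\ell^{4-2\gamma}\Big)\,\|\ell\|_q^{2\gamma-4}\,\|\overline w^{\,\gamma}\underline I^{-2}\|_r .
$$
Combine the last three displays. Let $n\to\infty$, then $\epsilon\to0$, and then $m\to\infty$. □

**Lemma A.2.** *Let $I$ be continuous and positive. For each $0<\epsilon<1$ there are a number $u_\epsilon>0$ and random functions $g=\sum_jg_j$, depending on $n$, such that $u_\epsilon\to u(I)$ as $\epsilon\to0$ and the following hold. Constants may depend on $\epsilon$.*

(a) *The $g_j$ are independent and symmetrically distributed. They take finitely many smooth values and are supported on disjoint intervals with lengths of order $h$. Also $\|g\|_\infty\le Ch^s$ and $\|g'\|_\infty\le Ch^{s-1}$.*

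(b) *The event $E_n=\{\|g^{(s)}\|_q\le L,\ \int((Qg)^{(\nu)})^2w\ge\rho_n^2\}$ has probability tending to one.*

(c) *The kernel $\Sigma=Eg\otimes g$ satisfies $n\|\Sigma\|_I\to\sqrt2u_\epsilon$ and $n\|\Sigma\|_{\rm op}\to0$.*

**Proof.** Choose a smooth block $\zeta$ with $\ell=1$ and $k/v^\gamma\le\kappa_q+\epsilon$. Multiplying by an independent random sign makes it symmetric. Define
$$
\psi=\frac{(w^\gamma I^{-2})^r}{\int(w^\gamma I^{-2})^r},\qquad
\lambda=(1-\epsilon)L\psi^{1/q},\qquad
t=\left\{\frac{(1+\epsilon)\rho_n^2\psi}{v\,w\lambda^2}\right\}^{1/(2s-2\nu)} .
$$
Then $t/h$ is a fixed continuous positive function. Starting from $y_0=0$, set $t_j=t(y_j)$ and $y_{j+1}=y_j+t_j$ for as long as $y_{j+1}\le1$. With independent copies $\zeta_j$ of $\zeta$, put
$$
g_j(x)=\lambda(y_j)\,t_j^s\,\zeta_j\{(x-y_j)/t_j\}.
$$
This gives (a).

By Riemann sums and Chebyshev's inequality, $\rho_n^{-2}\int(g^{(\nu)})^2w\to1+\epsilon$ in probability. In the same way $\|g^{(s)}\|_q\to(1-\epsilon)L$ in probability if $q<\infty$. If $q=\infty$, then $\|g^{(s)}\|_\infty\le(1-\epsilon)L$ always. The operator $Q$ changes the $\nu$th derivative only when $\nu=0$, and then it subtracts $\int g=O_p(h^{s+1/2})=o_p(\rho_n)$. This proves (b).

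The kernel $\Sigma$ is block diagonal, so $\|\Sigma\|_{\rm op}\le Ch^{2s+1}=o(1/n)$. Furthermore,
$$
\|\Sigma\|_I^2\sim k\int I^2\lambda^4t^{4s+1}
=\frac{k}{v^\gamma}\,\frac{(1+\epsilon)^\gamma\rho_n^{2\gamma}}{\{(1-\epsilon)L\}^{2\gamma-4}\,\|w^\gamma I^{-2}\|_r}.
$$
The equality uses $w^\gamma I^{-2}=\|w^\gamma I^{-2}\|_r\,\psi^{1/r}$, the definition of $r$, and $\int\psi=1$. This proves (c). □

**Lemma A.3.** *Let $I_n$ be measurable and converge uniformly to a continuous positive $I$. Let $K_n$ minimize $\|\cdot\|_{I_n}$ over $\mathcal C_n$. Then*
$$
n\|K_n\|_{I_n}\to\sqrt2\,u(I),\qquad n\|K_n\|_{\rm op}\to0 .
$$

**Proof.** Condition the function $g$ of Lemma A.2 on $E_n$. Multiply $Qg$ by the positive factor, at most one, that puts it in $\mathcal A_n$. The resulting second-moment kernel $K'\in\mathcal C_n$ satisfies
$$
0\preceq K'\preceq Q\Sigma Q/P(E_n).
$$
The operator $Q\Sigma Q-\Sigma$ has bounded rank and operator norm $o(1/n)$. The norm $\|\cdot\|_{I_n}$ is monotone on positive semidefinite kernels. Hence
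$$
n\|K'\|_{I_n}\le\sqrt2u_\epsilon+o(1),\qquad n\|K'\|_{\rm op}\to0.
$$
Letting $\epsilon\to0$ and using Lemma A.1 proves the first claim.

Because $K_n$ is the projection of zero onto a convex set containing $K'$,
$$
\|K'-K_n\|_{I_n}^2\le\|K'\|_{I_n}^2-\|K_n\|_{I_n}^2 .
$$
It follows that $\limsup n\|K_n\|_{\rm op}\le C\{u_\epsilon^2-u(I)^2\}^{1/2}$, with $C$ depending only on $I$. Let $\epsilon\to0$. □

**Proof of Theorem 1, parts (i) and (ii).** By the Arzelà–Ascoli theorem and a subsequence argument, we may assume $I_{P_n}\to I$ uniformly. Then $\hat I\to I$ uniformly in probability, so Lemma A.3 holds in probability for $\hat K$.

Work in $L_2(\hat I)$. Define
$$
(W_0g)(x)=\|\hat K\|_{\hat I}^{-1}\int\hat K(x,y)g(y)\hat I(y)\,dy,\qquad W=Q^*W_0Q .
$$
Both operators are positive semidefinite and have operator norm $o_p(1)$. Also $\|W_0\|_{\rm HS}=1$.

Every $f\in\mathcal A_n$ has $\|f\|_2\le C\rho_n$ and $\|f'\|_2\le C$. Compression to the step functions on $M$ intervals therefore changes $f\otimes f$ by at most $C\rho_n/M=o(1/n)$ in Hilbert–Schmidt norm. By convexity the same holds for $\hat K$. Centering the step functions and replacing $W_0$ by $W$ are changes of bounded rank and operator norm $o_p(1)$. Thus $\|\Pi W\Pi\|_{\rm HS}\to1$ in probability. By Lemma 1,
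$$
n_1^2\operatorname{tr}(WV_lWV_{l'})\to1\quad\text{in probability, uniformly in }l,l'. \tag{A.5}
$$
Indeed, the terms containing $D$ are $O_p(\|W\|_{\rm op}^2)$.

Put
$$
\mu_n=\frac n{\sqrt2}\langle f_1,Wf_1\rangle,\qquad
Z_n^0=\frac{n}{\sqrt2N(N-1)}\sum_{l\ne l'}\langle\xi_l,W\xi_{l'}\rangle .
$$
Given $\mathcal F$, $Z_n^0$ is a quadratic form in the standardized errors, with zero diagonal. By (A.5) its variance is
$$
\{1+o_p(1)\}\,\frac{n^2}{N(N-1)n_1^2}=1+o_p(1).
$$
Each of the $N\times N$ blocks of its matrix has norm $O_p(\|W\|_{\rm op}/N)$, uniformly. So the matrix has norm $o_p(1)$, and F2 gives $Z_n^0\to N(0,1)$.

Let $\bar b_l$ be the average of $b_{l'}$ over $l'\ne l$. Then
$$
\max_l\|\bar b_l\|=o_p(n^{-1/2}),\qquad \|Wf_1\|^2\le\sqrt2\,\|W\|_{\rm op}\,\mu_n/n .
$$
The terms of (5) without noise thus sum to $\mu_n+o_p(1+\sqrt{\mu_n})$. The term linear in the noise is
$$
\frac{\sqrt2n}{N}\sum_l\langle W(f_1+\bar b_l),\xi_l\rangle ,
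$$
and its conditional variance is $o_p(1+\mu_n)$. Therefore
$$
Z_n=Z_n^0+\mu_n+o_p(1+\sqrt{\mu_n}).
$$
Under $\mathrm H_0$, $Qf_1=0$ and hence $\mu_n=0$. This proves (i).

Under $\mathrm H_n$, $Qf_1=tf$ for some $t\ge1$ and $f\in\mathcal A_n$. The minimizing property of $\hat K$ gives $\langle\hat K,f\otimes f\rangle_{\hat I}\ge\|\hat K\|_{\hat I}^2$. Hence
$$
\mu_n\ge n\|\hat K\|_{\hat I}/\sqrt2=u(I)+o_p(1),
$$
which proves (ii). □

**Proof of Theorem 1, part (iii).** Let $\eta_0$ be the predictor under $P_0$, and put $I=I_{P_0}$. In each of the three families, replacing $\eta_0(x)$ by $\eta_0(x)+t$ gives a conditional likelihood ratio
$$
\mathcal L_t=1+tS+t^2U_t,\qquad S=\{Y-F(\eta_0)\}F'(\eta_0)/\sigma^2 .
$$
By Taylor's formula and A1, $E_0(S^4+U_t^4\mid X)\le C$ for small $|t|$.

Put the prior $\eta=\eta_0+g(x_1)$ on the predictor, with $g$ from Lemma A.2. Let the sample size be Poisson with mean $n'=n+n^{2/3}$. It is at least $n$ with probability tending to one, so a lower bound in this experiment suffices. The likelihood ratio of the mixture is $\prod_j\Lambda_j$, where
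$$
\Lambda_j=E_{g_j}\prod_i\mathcal L_{g_j(X_{i1})}(X_i,Y_i).
$$
The $\Lambda_j$ are independent under $P_0$, because the supports of the $g_j$ are disjoint.

Fix $j$ and $m\le4$, and let $g^1,\dots,g^m$ be independent copies of $g_j$. The exponential formula for a Poisson process gives
$$
E_0\Lambda_j^m=E\exp\Big[n'E_0\Big(\prod_{i\le m}\mathcal L_{g^i}-1\Big)\Big]
=E\exp\Big\{\sum_{i<i'}c_{ii'}+O(nh^{3s+1})\Big\},
$$
where $c_{ii'}=n'\int g^ig^{i'}I$. Here we used $E_0(\mathcal L_t\mid X)=1$.

We have $|c_{ii'}|\le Ch^{1/2}$ and $nh^{3s+1}=h^{s+1/2}\le h^{3/2}$. By symmetry the $c_{ii'}$ are centered and uncorrelated. Their second moment is $2s_j^2$, where $s_j^2=\frac12n'^2\|Eg_j\otimes g_j\|_I^2$. Consequently
$$
E_0\Lambda_j^m=1+\binom m2s_j^2+O(h^{3/2}),\qquad m=0,\dots,4 .
$$
The fourth difference of a quadratic polynomial in $m$ vanishes, so
$$
E_0(\Lambda_j-1)^2=s_j^2+O(h^{3/2}),\qquad E_0(\Lambda_j-1)^4=O(h^{3/2}).
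$$

There are $O(1/h)$ factors, each has mean one, and $\sum_js_j^2\to u_\epsilon^2$. Lyapunov's theorem gives $\sum_j(\Lambda_j-1)\to N(0,u_\epsilon^2)$. Also $\sum_j(\Lambda_j-1)^2\to u_\epsilon^2$ and $\max_j|\Lambda_j-1|\to0$ in probability. Expanding the logarithm, we obtain
$$
\log\prod_j\Lambda_j\to N(-u_\epsilon^2/2,\ u_\epsilon^2)\quad\text{under }P_0 .
$$
By the Neyman–Pearson lemma, the prior average of the type II error is at least $\Phi(z_{1-\alpha}-u_\epsilon)-o(1)$. Since $P(E_n)\to1$, the same bound holds at some value of $g$ in $E_n$. After moving $\int g$ to the intercept, this value satisfies $\mathrm H_n$.

For fixed $\epsilon$, $\|g\|_{C^\beta}=O(h^{s-\beta})\to0$. Let $\epsilon\to0$ slowly enough that this norm and the error term still tend to zero. The resulting sequence is regular and has all the stated properties. □

**Proof of Theorem 2.** *Lower bound.* For a block on an interval of length $T$, define
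$$
S(\omega)=(2\pi T)^{-1}E\Big|\int\zeta(x)e^{-\mathrm i\omega x}dx\Big|^2 .
$$
Then $v=\int\omega^{2\nu}S$, and $\ell^2\ge\int\omega^{2s}S$ because $q\ge2$. The Fourier transform of $S$ is $R(t)=T^{-1}\int E\zeta(x)\zeta(x+t)\,dx$. By Cauchy–Schwarz and Plancherel,
$$
k\ge\int R^2=2\pi\int S^2.
$$

Put $H(\omega)=(\omega^{2\nu}-\omega^{2s})_+$. Direct integration gives
$$
A:=\int H^2=\frac{16(s-\nu)^2}{(4\nu+1)(4s+1)(2s+2\nu+1)},\qquad
\int\omega^{2s}H=\theta\int\omega^{2\nu}H .
$$
By scaling amplitude and length, normalize the block so that $\ell=1$ and $v=1/\theta$. Then
$$
\theta^{-1}-1\le\int HS\le A^{1/2}\|S\|_2 . \tag{A.6}
$$
It follows that
$$
\kappa_q\ge\kappa^*:=2\pi\theta^\gamma(\theta^{-1}-1)^2/A=2\pi(2s+2\nu+1)\theta^{\gamma-1}.
$$
Equality in (A.6) holds for $S^*=(\theta^{-1}-1)H/A$. This function satisfies $\int\omega^{2s}S^*=1$ and $\int\omega^{2\nu}S^*=1/\theta$.

*Upper bound.* Restrict $S^*$ to $|\omega|\ge\epsilon$ and rescale it to a function $S_\epsilon$ with $\int\omega^{2s}S_\epsilon=1$. Draw $\omega$ from the density $\omega^{2s}S_\epsilon$, and draw an independent uniform phase $\phi$. For $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, take
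$$
\zeta(x)=\sqrt2\,|\omega|^{-s}\chi(x)\cos(T\omega x+\phi).
$$
Discretizing $(\omega,\phi)$ approximates its $k,v,\ell$ by those of blocks. Its covariance is $\chi(x)\chi(y)\int\cos\{T\omega(x-y)\}S_\epsilon(\omega)\,d\omega$. As $T\to\infty$,
$$
Tk\to2\pi\|S_\epsilon\|_2^2\int\chi^4,\qquad
T^{-2\nu}v\to\int\omega^{2\nu}S_\epsilon\int\chi^2,\qquad
\limsup T^{-s}\ell\le c_q .
$$
Letting $\chi\uparrow1$ and $\epsilon\to0$ gives $\kappa_q\le c_q^{2\gamma-4}\kappa^*$. Since $c_2=1$, we have $\kappa_2=\kappa^*$.

*Strict inequality.* Since $\kappa_q$ is nondecreasing in $q$, it suffices to treat $2<q<\infty$. Suppose $\kappa_q=\kappa_2$. Take a minimizing sequence of normalized blocks $\zeta_j$ on $[0,T_j]$, with spectra $S_j$. Asymptotic equality in (A.6) forces $S_j\to S^*$ in $L_2$. Now $S^*$ has compact support and $\int\omega^{2s}S_j\le1=\int\omega^{2s}S^*$. Hence $\omega^{2s}S_j\to\omega^{2s}S^*$ in $L_1$.

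Consider $|\zeta_j^{(s)}|$ under the product of the law of $\zeta_j$ and the uniform distribution on $[0,T_j]$. Its $q$th moment is one, and its second moment tends to one. Strict convexity of $x^{q/2}$ implies that it tends to one in mean square. So $\zeta_j^{(s)}$ is approximated in this sense by its sign $e_j$, which takes values in $\{-1,0,1\}$ and vanishes outside $[0,T_j]$.

For a function with these values, the triangle inequality familiar from indicator variograms gives
$$
\{e_j(x+3t)-e_j(x)\}^2\le2\sum_{i=1}^3\{e_j(x+it)-e_j(x+(i-1)t)\}^2 .
$$
Integrate over $x\in\mathbb R$, take expectations, divide by $T_j$, and pass to the limit. We obtain $V(3t)\le6V(t)$ for
$$
V(t)=2\int(1-\cos\omega t)\,\omega^{2s}S^*(\omega)\,d\omega .
$$
But $S^*$ has compact support, so $V(3t)/V(t)\to9$ as $t\to0$. This is a contradiction. □

**Proof of Theorem 3.** Both conditions in (7) scale like a derivative of order $s$, so (A.2) holds. Approximation by piecewise polynomials of degree $s_0$ gives (A.3), with $q=\infty$, and (A.4), for $i\le s_0$.

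Applied to a block, (A.4) reads
$$
v\le C\big(b^{-2\nu-1/2}k^{1/2}+\ell^2b^{2(s-\nu)}\big).
$$
Since $v\le C\ell^2$, we can choose $b$ with $1/b$ an integer and $b^{2(s-\nu)}\asymp v/\ell^2$, so that the second term contributes at most $v/2$. This gives $k\ge C^{-1}v^\gamma\ell^{4-2\gamma}$, proving positivity.

In Lemma A.1, Leibniz's rule and (A.3) give $[\chi_jf]_s\le L+o(1)$. The second condition in (7), with distances measured to the endpoints of $\Delta_j$, holds with $\ell=L$ for large $n$. Indeed, $\chi_j$ vanishes near those endpoints and $\|\chi_jf\|_{C^{s_0}}\to0$.

In Lemma A.2, $\lambda=(1-\epsilon)L$ is constant. No mollification is needed, because the blocks are already $C^1$. Within one interval, (7) gives the required Hölder bound. If $x$ and $y$ do not lie in the same interval, (7) bounds each of $|g^{(s_0)}(x)|$ and $|g^{(s_0)}(y)|$ by $\frac12\lambda|x-y|^{s-s_0}$. Hence $[g]_s\le L$.

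Lemma A.3 and the proof of Theorem 1 now apply unchanged. □
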